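# Counters and Obstructions in Latent-Space Sampling of Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating Gibbs Sampling of a Restricted Boltzmann Machine (RBM) can be supplemented with moves acting on $D$ hidden units at a time. We ask how small $D$ can be when only the distribution of the $N$ visible units is prescribed, and the hidden representation is free. We first consider mean-field machines, with a fixed number of Gaussian hidden units, bounded fields, and weights $O(N^{-1/2})$. For each of them we construct a Gaussian RBM with exactly the same visible distribution on which single-unit moves mix in quasi-polynomial time. The time is polynomial, with $O(\log N)$ extra units, if the visible units are of boundedly many types, as in the Hopfield model. The construction turns a few spins into binary counters whose overflows carry the system between free energy minima. We then prove an obstruction that holds for all sizes and hidden potentials. In an accurate machine, moves of few units rarely connect two concentrated modes whose transport distance extensively exceeds the distance between their means. For $L\times L$ Bars and Stripes, any RBM reproducing the data with exponentially small failure probability needs $D$ of order $L$ to change class in a subexponential number of moves. This order is attained.

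## I. Introduction

Local Monte Carlo algorithms are slow on distributions with well-separated modes. A classical remedy is to introduce auxiliary variables in which a collective rearrangement becomes an elementary move, as cluster algorithms do for ferromagnets [1]. Latent-variable models supply such variables automatically, and it has been argued that good representations should improve mixing [2].

Roussel, Cocco and Monasson [3] examined this idea for Restricted Boltzmann Machines (RBM). They found that Alternating Gibbs Sampling (AGS) meets the same barriers as local dynamics, and proposed to insert updates of $D$ hidden units between its two half-steps. On the Hopfield model, their sampler switches memories with $D=2$ when the weights are aligned with orthogonal patterns, and fails after a rotation of the weights. On Bars and Stripes (BAS), it explores one class of images but does not reach the other.

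These observations concern particular machines, whereas many machines share one visible distribution. When latent moves fail, is the representation responsible, or the distribution itself? We show that both cases occur.

For Gaussian mean-field models with a fixed number of hidden units, the exponential slowdown can always be removed by a change of representation, and $D=1$ is enough (Theorem 1). For BAS, no accurate machine works unless $D$ is proportional to the side of the image (Corollary 2). This follows from a general criterion that involves only the modes of the data (Theorem 2).

Other work accelerates RBM sampling with stacks of machines [4]. Rigorous mixing results concern AGS or Glauber dynamics on a given machine [5]. Koehler, Lee and Risteski [6] sample low-rank Ising models in polynomial time by tempering in the latent space. Theorem 1 does not improve on their running time. It shows that the unmodified sampler of [3] can do the job, with no tempering and no change to the visible landscape. To our knowledge, the optimization of $D$ over all representations has not been studied before.

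Section II defines the machines and samplers. Section III treats mean-field models, and Section IV proves the obstruction. Section V discusses limitations, and the appendices prove two lemmas.

## II. Model and sampling algorithms

### A. Restricted Boltzmann Machines

An RBM is a distribution over $\mathbf v\in\{\pm1\}^N$ and $\mathbf h\in\mathbb R^M$ of the form

$$P(\mathbf v,\mathbf h)\propto\exp\Big(\mathbf b\cdot\mathbf v+\mathbf v^{T}W\mathbf h-\sum_\mu\mathcal U_\mu(h_\mu)\Big),\tag{1}$$

with discrete or continuous hidden units. Given $\mathbf h$, the spins are independent, with fields $\mathbf b+W\mathbf h$. Two machines are *equivalent* if they have the same marginal $P(\mathbf v)$.

The machine is *Gaussian* if all units are real and $\mathcal U_\mu(h)=h^2/2$. In that case

$$P(\mathbf v)\propto e^{\mathbf b\cdot\mathbf v+|W^T\mathbf v|^2/2},\qquad P(\mathbf h|\mathbf v)=\mathcal N(W^T\mathbf v,I).\tag{2}$$

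Rotating the hidden space gives an equivalent machine. Since $v_i^2=1$, so does changing the diagonal of $WW^T$. Both freedoms are well known [7].

### B. Moves in the latent space

One step of AGS draws $\mathbf h\sim P(\mathbf h|\mathbf v)$ and then $\mathbf v'\sim P(\mathbf v|\mathbf h)$. One step of the *single-unit sampler* (Algorithm 3 of [3]) is the following.

1. Draw $\mathbf h\sim P(\mathbf h|\mathbf v)$.
2. In a uniformly random order, redraw each $h_\mu$ from $P(h_\mu|\mathbf h_{\neg\mu})$, with the visible layer summed out.
3. Draw $\mathbf v'\sim P(\mathbf v|\mathbf h)$.

Both chains are reversible for $P(\mathbf v)$. The mixing time is the number of steps needed to come within $1/4$ of $P(\mathbf v)$ in total variation, from the worst initial configuration.

For a function $F(\mathbf v)$, put

$$\mathcal E_\mu(F)=\mathbb E\big(F-\mathbb E[F|\mathbf h_{\neg\mu}]\big)^2,\qquad\mathcal E(F)=\sum_{\mu=1}^M\mathcal E_\mu(F).$$

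The absolute spectral gap $\gamma$ of the single-unit sampler obeys

$$\gamma\ge\inf_F\frac{\mathcal E(F)}{2M\operatorname{Var}F}.\tag{3}$$

To see this, let $g=\mathbb E[F|\mathbf h]$, and let $\Pi_\mu$ be the orthogonal projection $\mathbb E[\,\cdot\,|\mathbf h_{\neg\mu}]$. For the order $\mu_1,\dots,\mu_M$, at equilibrium,

$$|\mathbb E F(\mathbf v)F(\mathbf v')|=|\langle g,\Pi_{\mu_1}\cdots\Pi_{\mu_M}g\rangle|\le\|\Pi_{\mu_1}g\|\,\|F\|\le\|F\|^2-\tfrac12\mathcal E_{\mu_1}(F).$$

Taking $F$ centered and averaging over the order gives Eq. (3).

No change of representation can rescue plain AGS. The Efron–Stein inequality [8] for the product measure $P(\mathbf v|\mathbf h)$ gives the standard comparison

$$\mathbb E\operatorname{Var}(F|\mathbf h)\le\sum_i\mathbb E\operatorname{Var}(F|\mathbf v_{\neg i},\mathbf h)\le\sum_i\mathbb E\operatorname{Var}(F|\mathbf v_{\neg i}).$$

The gap of AGS is therefore at most $N$ times the gap of Glauber dynamics on $P(\mathbf v)$, in every equivalent machine.

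## III. Single-unit sampling of mean-field models

Fix $M$ and $w\ge1$. We consider Gaussian machines whose fields $b_i$ and rows $W_i\in\mathbb R^M$ satisfy

$$|b_i|\le w,\qquad|W_i|\le w/\sqrt N.\tag{4}$$

In this section and in the appendices, $C$ denotes constants that depend only on $M$ and $w$. They may change from line to line.

**Theorem 1.** *For $N\ge N_0(M,w)$, every Gaussian RBM with $M$ hidden units satisfying Eq. (4) is equivalent to a Gaussian RBM on which the single-unit sampler has mixing time at most $N^{CK}$. The new machine has at most $M+CK\log N$ hidden units, and weights bounded by $CKN^{3/2}$. Here:*

*(a) $K\le C(\log N)^{M+1}$ in all cases;*

*(b) $K\le K_0(M,q)$, independently of $N$, if the pairs $(b_i,W_i)$ take at most $q$ distinct values.*

### A. Principle of the construction

Let $\mathbf y\in\mathbb R^M$ be the hidden vector of the original machine, and $p(\mathbf y)$ its density. By Eq. (4), $W^T\mathbf v$ always lies in the ball $B=\{|\mathbf y|\le w\sqrt N\}$. The number $K$ counts the wells of the landscape in this ball, in the following sense (Appendix A).

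**Lemma 1.** *There are points $\mathbf y_1,\dots,\mathbf y_K\in B$, with $K$ as in Theorem 1, such that each $\mathbf y\in B$ is joined to one of them by a connected subset of $B$ on which $p\ge e^{-2}p(\mathbf y)$.*

Let $\mathbf y_0$ maximize $p$ on $B$, and put $\mathbf d_a=\mathbf y_0-\mathbf y_a$. We would like the sampler to make the translations $\mathbf d_a$, as darting and wormhole algorithms do [9]. However, single-unit moves follow mutually orthogonal axes, and the $\mathbf d_a$ are arbitrary.

The diagonal freedom offers a way out. A new hidden unit, coupled very strongly to one spin, leaves $P(\mathbf v)$ unchanged. If the translation $\mathbf d_a$ is accompanied by a flip of that spin, the total displacement points almost entirely along the new unit. Displacements attached to different spins are then almost orthogonal.

Unfortunately, such a spin cannot be reset without undoing the translation. We therefore replace it by a binary counter. The lowest digit is weakly coupled, so AGS flips it. The translation occurs at overflow, when all digits flip together. With suitable couplings, the carries and the overflow are exactly orthogonal, and each can be given its own hidden unit.

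### B. Binary counters

Let $k$ be the least integer such that

$$T:=2^{k-1}\ge K^2w^4N^3.$$

For large $N$ we have $2\le k\le C\log N$ and $Kk\le N$. Choose any $K$ disjoint groups of $k$ visible spins, and denote them by $\boldsymbol\tau=(\tau^a_j)$, with $a\le K$ and $j\le k$. Set $\ell_1=1$ and $\ell_j=2^{(j-2)/2}$ for $j\ge2$, so that

$$\ell_j^2=\sum_{i<j}\ell_i^2\quad(j\ge2),\qquad\sum_{j\le k}\ell_j^2=T.\tag{5}$$

Add Gaussian hidden units $z_j^a$, each coupled only to $\tau_j^a$, with weight $\ell_j$. By Eq. (2) the visible distribution is unchanged. The joint density becomes

$$P(\mathbf v,\mathbf y,\mathbf z)=P(\mathbf v,\mathbf y)\,(2\pi)^{-Kk/2}e^{-|\mathbf z-\ell\boldsymbol\tau|^2/2},\tag{6}$$

where $(\ell\boldsymbol\tau)^a_j=\ell_j\tau_j^a$.

Let $\mathbf e^a_j$ be the unit vector along $z^a_j$. Define the *carry* and *overflow* vectors

$$\mathbf c^a_j=\ell_j\mathbf e^a_j-\sum_{i<j}\ell_i\mathbf e^a_i\quad(2\le j\le k),\qquad\mathbf s^a=\sum_{j\le k}\ell_j\mathbf e^a_j.$$

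For $2\le j<j'$, Eq. (5) gives $\mathbf c^a_j\cdot\mathbf c^a_{j'}=-\ell_j^2+\sum_{i<j}\ell_i^2=0$. It also gives $\mathbf c_j^a\cdot\mathbf s^a=0$ and $|\mathbf s^a|^2=T$. Vectors belonging to different counters are orthogonal too.

The *jump* vectors $\mathbf J_a=\mathbf d_a+2\mathbf s^a$ are thus orthogonal to all the carries. The matrix $J$ with columns $\mathbf J_a$ satisfies

$$J^TJ=4T\,I+(\mathbf d_a\cdot\mathbf d_{a'})_{a,a'}.$$

The last matrix is positive semidefinite, with trace at most $4Kw^2N$. The columns $\mathbf u_a$ of $U=J(J^TJ)^{-1/2}$ are orthonormal and orthogonal to the carries, and

$$|\mathbf J_a-2\sqrt T\,\mathbf u_a|\le\big\|(J^TJ)^{1/2}-2\sqrt T\,I\big\|\le\frac{Kw^2N}{\sqrt T}\le N^{-1/2}.\tag{7}$$

Complete the $\mathbf u_a$ and the normalized carries to an orthonormal basis of $\mathbb R^{M+Kk}$, whose elements we call *axes*. The hidden units of the new machine are the coordinates of $(\mathbf y,\mathbf z)$ along the axes. This rotation preserves $P(\mathbf v)$ and the norms of the rows of the weight matrix. The bounds on size and weights in Theorem 1 follow.

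### C. Sampling paths and mixing time

We bound the gap by the method of canonical paths [10]. Fix $F(\mathbf v)$, and let $\mathcal E=\mathcal E(F)$ refer to the new machine.

A *node* is a pair $x=(\boldsymbol\tau,\mathbf y)$ with $\boldsymbol\tau\in\{\pm1\}^{Kk}$ and $\mathbf y\in B$. Its position in the hidden space is $\mathbf H(x)=(\mathbf y,\ell\boldsymbol\tau)$. It carries the measure

$$\nu_x(\mathbf v)=P(\mathbf v,\mathbf y)\,\mathbf 1\{\boldsymbol\tau(\mathbf v)=\boldsymbol\tau\}.$$

Let $\rho(x)=p(\mathbf y)P(\boldsymbol\tau|\mathbf y)$ be the mass of $\nu_x$, and let $\bar F(x)$ be the mean of $F$ under $\nu_x/\rho(x)$. For $\mathbf y\in B$ the fields are bounded by $w+w^2$. There are only $Kk$ counter spins, so

$$N^{-CK}p(\mathbf y)\le\rho(x)\le p(\mathbf y).\tag{8}$$

Two nodes are *linked* if, for some axis $\mathbf u$ and some real $t$,

$$\mathbf H(x')-\mathbf H(x)=t\mathbf u+\mathbf r,\qquad|\mathbf r_y|\le N^{-1/2},\quad|\mathbf r_z|\le2.\tag{9}$$

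The next lemma is proved in Appendix B.

**Lemma 2.** *For every node $x$, and every node $x'$ linked to it,*

$$\sum_{\mathbf v}(F(\mathbf v)-\bar F(x))^2\nu_x(\mathbf v)\le N^{CK}\mathcal E,\tag{10}$$

$$\min(\rho(x),\rho(x'))\,(\bar F(x)-\bar F(x'))^2\le N^{CK}\mathcal E.\tag{11}$$

Each of the following operations is a link.

- *Local step.* Move $\mathbf y$ by at most $N^{-1/2}$. Here $t=0$.
- *Lowest digit.* Flip one $\tau^a_1$. Here $t=0$ and $|\mathbf r_z|=2$.
- *Carry.* Exchange the values $(+,\dots,+,-)$ and $(-,\dots,-,+)$ of $(\tau^a_1,\dots,\tau^a_j)$. The displacement is $\pm2\mathbf c^a_j$.
- *Jump.* Go from $\mathbf y_a$ with counter $a$ all minus to $\mathbf y_0$ with counter $a$ all plus. The displacement is $\mathbf J_a$, and Eq. (7) applies.

Let $x_*$ be the node with $\mathbf y=\mathbf y_0$ and all counter spins equal to $-1$. We join an arbitrary node $x=(\boldsymbol\tau,\mathbf y)$ to $x_*$ in three stages.

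First, count every counter down to all minus, at fixed $\mathbf y$. A binary decrement is either a flip of the lowest digit or a single carry. This takes at most $K2^k$ links.

Second, go from $\mathbf y$ to some $\mathbf y_a$ by local steps whose endpoints lie in the connected set of Lemma 1. In a shortest such chain, nonconsecutive points are more than $N^{-1/2}$ apart. Comparing volumes in $B$ bounds its length by $(CN)^M$.

Third, jump to $\mathbf y_0$ and count counter $a$ down again.

The path has at most $N^{CK}$ links, and $p\ge e^{-2}p(\mathbf y)$ all along it. By Eq. (8), each of its nodes has mass at least $N^{-CK}\rho(x)$. Equation (11) and the Cauchy–Schwarz inequality give

$$\rho(x)\,(\bar F(x)-\bar F(x_*))^2\le N^{CK}\mathcal E.\tag{12}$$

Finally, let $Y\subset B$ be a $1$-net of $B$ with at most $(C\sqrt N)^M$ points. For every $\mathbf v$, some $\mathbf y\in Y$ is within distance $1$ of $W^T\mathbf v$. By Eq. (2), this point satisfies $P(\mathbf v)\le C\nu_{(\boldsymbol\tau(\mathbf v),\mathbf y)}(\mathbf v)$. Hence

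$$\operatorname{Var}F\le C\sum_{x\in\{\pm1\}^{Kk}\times Y}\ \sum_{\mathbf v}(F(\mathbf v)-\bar F(x_*))^2\nu_x(\mathbf v)\le N^{CK}\mathcal E,$$

where we used Eqs. (10) and (12). Equation (3), applied with $M+Kk$ units, yields $\gamma\ge N^{-CK}$.

A reversible chain has mixing time at most $\lceil\gamma^{-1}\log(4/\min_{\mathbf v}P(\mathbf v))\rceil$ [11]. Equations (2) and (4) give $\min P(\mathbf v)\ge e^{-CN}$. This proves Theorem 1. ∎

### D. Application to the Hopfield and structured models

The Hopfield model with $M$ binary patterns has at most $2^M$ distinct rows $W_i$. The structured models of [3], where each spin is attached with a common weight to one or two hidden units, have at most $M(M+1)/2$. Case (b) of Theorem 1 applies to both.

**Corollary 1.** *Fix $M$ and a positive temperature. Every Hopfield model with $M$ binary patterns, and every structured model of [3] with $M$ quadratic hidden units, is the exact visible marginal of a Gaussian RBM with $O(\log N)$ hidden units on which the single-unit sampler mixes in polynomial time.*

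The patterns need not be orthogonal, and the overlaps need not be weak.

Rotations alone cannot produce the required geometry. For orthogonal patterns, the memories and their opposites sit at the vertices $\pm R\,\mathbf e_\mu$ of a cross-polytope. If $M\ge3$, any connected graph on these vertices contains edges parallel to $\mathbf e_\mu\pm\mathbf e_\nu$ and $\mathbf e_\mu\pm\mathbf e_\lambda$, for some distinct $\mu,\nu,\lambda$ and some signs. These directions meet at $60^\circ$, so they cannot both be axes.

## IV. An obstruction common to all representations

We now allow any number of hidden units, any weights and any potentials. A *latent model* is any joint law in which, given $\mathbf h$, the spins are independent with fields $\mathbf b+W\mathbf h$. This class contains all RBMs, and also models with interacting hidden units.

A *step with $n$ moves of size $D$* draws $\mathbf h^0\sim P(\mathbf h|\mathbf v)$, applies $n$ Markov updates $\mathbf h^{j-1}\to\mathbf h^j$, and draws $\mathbf v'\sim P(\mathbf v|\mathbf h^n)$. Update $j$ preserves $P(\mathbf h)$ and changes only a block $S_j$ of at most $D$ units. The blocks are chosen independently of the configuration. Both latent samplers of [3] have this form.

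### A. Transport excess

Let $d$ be the Hamming distance. Consider two modes, described by distributions $Q_1,Q_2$ on $\{\pm1\}^N$ with mean configurations $\mathbf m_1,\mathbf m_2$. Their transport distance $\mathcal W$ is the minimum of $\mathbb E\,d(\mathbf u,\mathbf u')$ over couplings of $\mathbf u\sim Q_1$ and $\mathbf u'\sim Q_2$. Every coupling satisfies

$$\Pr(u_i\ne u_i')\ge\tfrac12|m_{1,i}-m_{2,i}|.\tag{13}$$

The *transport excess*

$$\delta=\frac1N\Big(\mathcal W-\frac12\|\mathbf m_1-\mathbf m_2\|_1\Big)$$

is therefore nonnegative. It measures the part of the distance between the modes that is invisible in their means.

Write $Qf$ for the mean of $f$ under $Q$. By Kantorovich duality, $\mathcal W$ is the maximum of $Q_1f-Q_2f$ over functions $f$ that are $1$-Lipschitz for $d$. For any $0<\theta\le\delta/13$, there is thus such an $f$ with

$$Q_1f-Q_2f\ge\tfrac12\|\mathbf m_1-\mathbf m_2\|_1+13\,\theta N.\tag{14}$$

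We say that a configuration has *class 1* if $f\ge(Q_1f+Q_2f)/2$, and *class 2* otherwise.

We need two more definitions. A mode $Q$ is *$\Lambda$-concentrated* if

$$Q(|g-Qg|>tN)\le2e^{-\Lambda t^2}$$

for all $t>0$ and all $1$-Lipschitz $g$.

A latent model is *$(\theta,\kappa,\varepsilon)$-accurate* if $\mathbf v\sim P$ can be coupled with a configuration $\mathbf u$, whose law is at most $\kappa(Q_1+Q_2)$, so that $d(\mathbf v,\mathbf u)\le\theta N$ with probability at least $1-\varepsilon$. The model may thus overweight configurations by a factor of order $\kappa$, corrupt a fraction $\theta$ of the spins, and fail entirely with probability $\varepsilon$.

### B. Bound on the transition probability

**Theorem 2.** *Let $Q_1,Q_2$ be $\Lambda$-concentrated, and let $f$ be $1$-Lipschitz and satisfy Eq. (14) with $\theta>0$. In every $(\theta,\kappa,\varepsilon)$-accurate latent model at equilibrium, a step with $n\ge1$ moves of size $D\ge1$ changes the class with probability at most*

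$$2n\varepsilon+24\,n\kappa\,(11/\theta)^De^{-\Lambda\theta^2}+4e^{-16\theta^2N}.\tag{15}$$

The reason is that a latent move pushes each spin in a definite direction, and a small block offers few patterns of directions. The distance traveled is then a linear function of the two configurations, which concentration ties to the means.

*Proof.* We condition on the blocks.

*Monotone coupling.* Take independent variables $U_i$, uniform on $[-1,1]$ and independent of the sampler. For $0\le j\le n$, set $v_i^j=+1$ if $U_i\le\tanh(b_i+W_i\cdot\mathbf h^j)$, and $v_i^j=-1$ otherwise. Each $\mathbf v^j$ has law $P(\mathbf v)$.

Let $\boldsymbol\sigma=\operatorname{sign}W(\mathbf h^j-\mathbf h^{j-1})$, with $\operatorname{sign}0=+1$. Spin $i$ can only move in the direction $\sigma_i$, so

$$d(\mathbf v^{j-1},\mathbf v^j)=\tfrac12\,\boldsymbol\sigma\cdot(\mathbf v^j-\mathbf v^{j-1}).\tag{16}$$

*Number of directions.* Fix $j$. The vector $\boldsymbol\sigma$ belongs to

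$$\Sigma=\{\operatorname{sign}W\mathbf x:\ \operatorname{supp}\mathbf x\subset S_j\}.$$

This set has Vapnik–Chervonenkis dimension at most $D$. Indeed, on any $D+1$ sites there is a relation $\sum_i\alpha_i(W\mathbf x)_i=0$, valid for all such $\mathbf x$, with some $\alpha_i<0$. The pattern $\operatorname{sign}\alpha_i$ cannot occur on those sites.

By Haussler's packing theorem [12], a subset of the cube of dimension at most $D$ has a $\theta N$-net $\Sigma_0$ with at most $e(D+1)(2e/\theta)^D$ elements. In particular, $1+|\Sigma_0|\le3(11/\theta)^D$.

*Typical configurations.* For $a=1,2$, let $G_a$ be the set of $\mathbf u$ such that

$$|f(\mathbf u)-Q_af|\le\theta N,\qquad\tfrac12|\boldsymbol\sigma_0\cdot(\mathbf u-\mathbf m_a)|\le\theta N\quad\text{for all }\boldsymbol\sigma_0\in\Sigma_0.$$

All these functions are $1$-Lipschitz, so $Q_a(G_a^c)\le6(11/\theta)^De^{-\Lambda\theta^2}$.

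Call a configuration *$a$-typical* if it is within distance $\theta N$ of $G_a$. By accuracy, a sample of $P(\mathbf v)$ is neither $1$-typical nor $2$-typical with probability at most

$$\varepsilon+12\kappa(11/\theta)^De^{-\Lambda\theta^2}.\tag{17}$$

An $a$-typical $\mathbf v$ satisfies

$$|f(\mathbf v)-Q_af|\le2\theta N,\qquad\tfrac12|\boldsymbol\sigma\cdot(\mathbf v-\mathbf m_a)|\le4\theta N\quad\text{for all }\boldsymbol\sigma\in\Sigma.\tag{18}$$

In the second bound, replacing $\boldsymbol\sigma$ by its nearest point in $\Sigma_0$ costs at most $2\theta N$. Replacing $\mathbf v$ by its nearest point in $G_a$ costs at most $\theta N$.

*No passage between types.* Suppose that one of $\mathbf v^{j-1},\mathbf v^j$ is $1$-typical and the other is $2$-typical. Equations (16) and (18) give

$$d(\mathbf v^{j-1},\mathbf v^j)\le\tfrac12\|\mathbf m_1-\mathbf m_2\|_1+8\theta N.$$

On the other hand, Eqs. (14) and (18) give

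$$d(\mathbf v^{j-1},\mathbf v^j)\ge|f(\mathbf v^j)-f(\mathbf v^{j-1})|\ge\tfrac12\|\mathbf m_1-\mathbf m_2\|_1+9\theta N.$$

This is a contradiction.

An $a$-typical configuration has class $a$, and its value of $f$ is more than $4\theta N$ away from the threshold. Apply Eq. (17) to both ends of each move. Except on an event whose probability is bounded by the first two terms of Eq. (15), $\mathbf v^0$ and $\mathbf v^n$ have the same class, with this margin.

*Return to the sampler.* Given $\mathbf h^0$, the configurations $\mathbf v$ and $\mathbf v^0$ are independent samples of one product measure. McDiarmid's inequality [8] states that a function of independent variables, with bounded differences $c_i$, deviates from its mean by at least $s$ with probability at most $2\exp(-2s^2/\sum c_i^2)$. Therefore

$$\Pr\big(|f(\mathbf v)-f(\mathbf v^0)|\ge4\theta N\big)\le2e^{-16\theta^2N}.$$

The same bound holds for $\mathbf v'$ and $\mathbf v^n$. This accounts for the last term of Eq. (15). ∎

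### C. Application to BAS

Let $N=L^2$ with $L\ge25$. Let $Q_1$ be uniform over images with constant rows, and $Q_2$ uniform over images with constant columns. Both have mean zero.

Each mode is generated by $L$ independent signs, and each sign controls $L$ pixels. McDiarmid's inequality gives $\Lambda=2L$. The $1$-Lipschitz function

$$f(\mathbf v)=\frac12\sum_i\Big|\sum_jv_{ij}\Big|$$

has $Q_1f=N/2$ and $Q_2f\le L^{3/2}/2\le N/10$. Equation (14) therefore holds with $\theta=0.03$. Using $11/\theta\le e^6$ and the fact that $\kappa\ge1/2$ necessarily, we obtain the following bound, whose constants are not optimized.

**Corollary 2.** *In every $(0.03,\kappa,\varepsilon)$-accurate latent model of BAS at equilibrium, a step with $n$ moves of size $1\le D\le10^{-4}L$ changes the class with probability at most*

$$n\big(2\varepsilon+32\,\kappa\,e^{-L/1000}\big).$$

For bounded $\kappa$ and $\varepsilon=e^{-\Omega(L)}$, a union bound over steps shows that $e^{\Omega(L)}$ moves are needed to change class with constant probability. This holds even if 3% of the pixels are wrong in every sample. For larger $\varepsilon$, the bound expresses a trade-off between sample quality and mixing, of the kind observed numerically in [3, 13].

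The order $D\propto L$ is optimal. The matrices of the form $x_i+x'_j$ make up a space $V$ of dimension $2L-1$. Such a matrix takes at least three values unless $\mathbf x$ or $\mathbf x'$ is constant. The binary images in $V$ are therefore exactly the bars and stripes.

Take a Gaussian RBM with $\mathbf b=0$, whose columns are $\sqrt\beta$ times an orthonormal basis of $V$. By Eq. (2), $P(\mathbf v)\propto\exp(-\beta\operatorname{dist}(\mathbf v,V)^2/2)$, which tends to the uniform law on BAS as $\beta\to\infty$. Redrawing its $D=2L-1$ hidden units together gives an independent sample. For large $\beta$, this machine also shows that Theorem 1 cannot extend to all Gaussian RBMs.

The required $D$ can even be extensive. Let $Q_1$ and $Q_2$ consist of $N/2$ independent pairs of unbiased spins, with correlations $+c$ and $-c$ within each pair, for a fixed $c>0$. Then $\Lambda=N$, and half the sum of the pair products satisfies Eq. (14) with $\theta=c/26$. For bounded $\kappa$ and $\varepsilon=e^{-\Omega(N)}$, the probability per move of a change of class is $e^{-\Omega(N)}$ unless $D=\Omega(N)$.

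### D. Case of vanishing excess

Among latent models, the assumption of positive excess cannot be dropped. Suppose that $\delta=0$. An optimal coupling $(\mathbf u,\mathbf u')$ then has equality in Eq. (13) at every site. Hence $\sigma_i(u_i-u_i')\ge0$ almost surely, where $\boldsymbol\sigma=\operatorname{sign}(\mathbf m_1-\mathbf m_2)$.

Take hidden units $h_i=(u_i+u'_i)/2$ and an independent fair sign $h_0$. Give spin $i$ the field $\beta(2h_i+\sigma_ih_0)$. Except with probability $Ne^{-2\beta}$, the visible layer equals $\mathbf u$ when $h_0=+1$ and $\mathbf u'$ when $h_0=-1$. The single-unit move $h_0\to-h_0$ preserves the hidden law and exchanges the modes.

This is a cluster flip in the spirit of [1]: the sites with $h_i=0$ form the cluster, and $h_0$ is its sign. The hidden units may interact, so the model need not be an RBM.

## V. Conclusion

The two failures of latent moves that motivated this work have different causes. For the Hopfield model with a fixed number of patterns, the failure belongs to the representation, and an exactly equivalent machine mixes in polynomial time with single-unit moves. For BAS it belongs to the data. The two classes are far apart but have the same mean image, and no accurate representation lets a few hidden units exchange them at an appreciable rate.

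Theorem 1 is an existence result. The construction uses the locations of the wells, its exponent is large, and we do not claim that training finds it.

Two questions remain open. The first is whether Theorem 1 extends to mean-field machines with binary or ReLU units. The second is whether the single-unit move of Section IV D can be realized by a true RBM of polynomial size for the low-temperature Ising model on a lattice.

## Appendix A: Number of wells

We prove Lemma 1. Up to an additive constant, $\log p$ equals

$$g(\mathbf y)=-\tfrac12|\mathbf y|^2+\sum_i\log\cosh(b_i+W_i\cdot\mathbf y).$$

Let $G$ be a smooth function with $|G-g|\le1$ on $B$. Regard $G(\mathbf y)$ as a function on the sphere

$$\mathbb S=\{(\mathbf y,s)\in\mathbb R^{M+1}:\ |\mathbf y|^2+s^2=w^2N\},$$

which projects onto $B$. Suppose that the critical set of $G$ on $\mathbb S$ has $K$ connected components. By Sard's theorem the critical values contain no interval, so $G$ is constant on each component. Pick one point in each, and let $\mathbf y_1,\dots,\mathbf y_K$ be their projections.

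Given $\mathbf y\in B$, lift it to $\mathbb S$. Let $\Gamma$ be the connected component of $\{G\ge G(\mathbf y)\}\subset\mathbb S$ that contains the lift. A maximizer of $G$ on the compact set $\Gamma$ is critical, since otherwise the gradient flow would increase $G$ while staying in $\Gamma$. Thus $\Gamma$ contains a whole critical component. Its projection is connected, contains $\mathbf y$ and some $\mathbf y_a$, and satisfies $g\ge g(\mathbf y)-2$. It remains to bound $K$.

*(a)* On $B$, the fields lie in $[-w-w^2,\,w+w^2]$. The function $\log\cosh$ is analytic near this interval. By Bernstein's theorem, its best polynomial approximations converge geometrically in the degree [14]. Approximating it within $1/N$ gives a polynomial $G$ of degree at most $r$, with $2\le r\le C\log N$.

The critical set is defined by the equation of $\mathbb S$ and the vanishing of the $2\times2$ minors of the two vectors $(\nabla G,0)$ and $(\mathbf y,s)$. A subset of $\mathbb R^{M+1}$ defined by polynomial equations of degree at most $r$ has at most $r(2r-1)^M$ connected components [15]. Hence $K\le C(\log N)^{M+1}$.

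*(b)* Take $G=g$. Treat the $q$ values of $(b_i,W_i)$, their multiplicities and the radius of $\mathbb S$ as real parameters. For fixed $M$ and $q$, the critical sets then form one family definable in the real exponential field. This structure is o-minimal, so the number of connected components is uniformly bounded in any definable family [16]. Hence $K\le K_0(M,q)$.

When both bounds apply, we use the construction that gives the smaller $K$. ∎

## Appendix B: Estimate along a link

We prove Lemma 2. Let $x=(\boldsymbol\tau,\mathbf y)$ be a node, and let $\boldsymbol\zeta$ satisfy $|\boldsymbol\zeta_y|\le2N^{-1/2}$ and $\|\boldsymbol\zeta_z\|_\infty\le3$. Since $|\mathbf y-W^T\mathbf v|\le2w\sqrt N$,

$$|\mathbf y+\boldsymbol\zeta_y-W^T\mathbf v|^2\le|\mathbf y-W^T\mathbf v|^2+8w+4.$$

When $\boldsymbol\tau(\mathbf v)=\boldsymbol\tau$, the Gaussian factor in Eq. (6) is at least $(2\pi e^9)^{-Kk/2}$ at the point $\mathbf H(x)+\boldsymbol\zeta$. For all other $\mathbf v$, $\nu_x(\mathbf v)=0$. Consequently, for every $\mathbf v$,

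$$P(\mathbf v,\mathbf H(x)+\boldsymbol\zeta)\ge N^{-CK}\nu_x(\mathbf v).\tag{B1}$$

Let $x,x'$ be linked as in Eq. (9), along the axis $\mathbf u$ of hidden unit $\mu$. The function $\psi=\mathbb E[F|\mathbf h_{\neg\mu}]$ is constant on lines parallel to $\mathbf u$. Therefore

$$\psi(\mathbf H(x)+\boldsymbol\zeta)=\psi(\mathbf H(x')+\boldsymbol\zeta-\mathbf r).$$

Let $\Omega=\{|\boldsymbol\zeta_y|\le N^{-1/2},\ \|\boldsymbol\zeta_z\|_\infty\le1\}$, whose volume is at least $N^{-C}$. For $\boldsymbol\zeta\in\Omega$, Eq. (B1) applies at $x$ with displacement $\boldsymbol\zeta$, and at $x'$ with displacement $\boldsymbol\zeta-\mathbf r$. It follows that

$$\int_\Omega\sum_{\mathbf v}\big(F(\mathbf v)-\psi(\mathbf H(x)+\boldsymbol\zeta)\big)^2\big(\nu_x(\mathbf v)+\nu_{x'}(\mathbf v)\big)\,d\boldsymbol\zeta\le2N^{CK}\mathcal E_\mu(F).$$

Choosing a point where the integrand is at most its average, we obtain a number $s$ such that

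$$\sum_{\mathbf v}(F(\mathbf v)-s)^2\big(\nu_x(\mathbf v)+\nu_{x'}(\mathbf v)\big)\le N^{CK}\mathcal E.$$

Every node is linked to itself, and the mean minimizes the square deviation. This gives Eq. (10). By Jensen's inequality, the same estimate bounds $\rho(x)(\bar F(x)-s)^2+\rho(x')(\bar F(x')-s)^2$, which gives Eq. (11). ∎
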